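# From $L^q$-Optimality to Entropy without Backward Equations

Claude

*Autonomous unpublished manuscript*

## Introduction

An investor with initial wealth $x$ and utility $-e^{-z}$ may replace the exponential by the polynomial $u_{2m}(z)=-(1-\frac{z}{2m})^{2m}$. The investment problem then becomes a hedging problem in $L^{2m}$. This is useful only if optimal wealths and optimal values converge as $m\to\infty$.

For a continuous price process with an equivalent martingale density in some $L^{q_0}$, $q_0>1$, this convergence is the main result of Niethammer (2005), Theorem 5.2.4. We call that work *the thesis*. It offers three alternative hypotheses: domination of the $q$-optimal densities and their logarithms, a reverse Hölder inequality, or a deterministic mean-variance trade-off. Kohlmann and Niethammer (2007) continue this work and also treat portfolios, which we do not.

The difficult case is the second. It rests on the convergence of the $q$-optimal martingale measures to the minimal entropy measure as $q\downarrow1$. Grandits and Rheinländer (2002) obtained this from the theory of BMO-martingales. Mania and Tevzadze (2003) and Santacroce (2005) used backward stochastic differential equations together with BMO estimates. The thesis quotes these results and returns to the backward equations to control the logarithms of the densities. Nutz (2012) treats power utilities, where $q$ approaches $1$ from below.

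We give a direct proof. Suitably normalized, the $q$-th moment decreases to the entropy as $q\downarrow1$. If the minimal entropy density has a moment of order greater than one, it is a competitor in the $q$-problems for small $q$, and a single chain of inequalities yields convergence. It remains to supply this moment and a uniform bound on the lower tails of the densities. Both follow from pasting two densities at a stopping time and counting level crossings. No backward equation, BMO norm or Kunita–Watanabe decomposition occurs, and none of the results above is used.

The three cases come out as follows.

- **Reverse Hölder inequality.** We prove the whole statement. The $L\log L$ form of the inequality suffices, the filtration need not be continuous, and the wealths converge in every $L^r$, $r<\infty$, instead of $L^1$ only.
- **Deterministic trade-off.** We prove the whole statement, including equality of the dual solutions and almost sure convergence.
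- **Domination.** The thesis solves the exponential problem on the premise that the minimal entropy density lies in some $L^s$, $s>1$ (its Corollary 3.1.4 and Theorem 3.2.8), but does not repeat this premise in Theorem 5.2.4. In the other two cases we prove it. Here we keep it as a hypothesis, because *without it the statement is false*, as an example shows.

Several ingredients are known, and we prove them in the form needed. The convexity argument (1.3) goes back to Csiszár (1975), and positivity of the entropy minimizer to Frittelli (2000). Passing the reverse Hölder inequality to the optimal densities and bounding their jumps is the approach of Grandits and Rheinländer (2002). Lemma 3.2 is a version of the John–Nirenberg and Gehring lemmas; see Doléans-Dade and Meyer (1979) and Kazamaki (1994). Variational passage from power divergences to entropy is also a familiar device; see Suguro and Yachimura (2026) in optimal transport. The simplification is that these elementary steps already give the whole theorem.

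Section 1 fixes the model, Section 2 solves the static problems, and Section 3 contains the two estimates. Section 4 completes the proof and states the result as Theorem 4.2. Appendix A removes the continuity of the filtration. Appendix B examines the domination hypothesis and is not used in the proof.

## 1 Toolbox

### 1.1 Market Model

Let $(\Omega,\mathcal F_T,(\mathcal F_t)_{t\le T},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial (no restriction, by Remark A.2). Let $S$ be a continuous $\mathbb R^n$-valued semimartingale.

An *elementary gain process* $G$ is a finite sum of processes $\eta'(S_{\sigma_2\wedge t}-S_{\sigma_1\wedge t})$. Here $\sigma_1\le\sigma_2\le T$ are stopping times, $S$ is bounded up to $\sigma_2$, and $\eta$ is bounded and $\mathcal F_{\sigma_1}$-measurable. Let $\mathcal K$ be the space of terminal values $G_T$. The densities of the absolutely continuous local martingale measures form the convex, $L^1$-closed set
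$$\mathcal M=\{Z\ge0:\ EZ=1,\ E(Zg)=0\text{ for all }g\in\mathcal K\}.$$
We write $\mathcal M^q=\mathcal M\cap L^q$, and $Z(t)=E(Z|\mathcal F_t)$ for the right-continuous density process.

For a stopping time $\tau\le T$ and $A\in\mathcal F_\tau$ we have $1_A(G_T-G_\tau)\in\mathcal K$. Hence every $Z\in L^1$ that annihilates $\mathcal K$ satisfies
$$E(ZG_T|\mathcal F_\tau)=Z(\tau)G_\tau. \tag{1.1}$$

As in the thesis, the following holds throughout.

**Assumption 1.1.** For some $q_0>1$, the set $\mathcal M^{q_0}$ has a strictly positive element.

By Schweizer (1995, Theorem 1), we then have $S=S_0+M+\int d\langle M\rangle\hat\lambda$ with a continuous local martingale $M$ and an $M$-integrable process $\hat\lambda$. The mean-variance trade-off is $\hat K=\langle\int\hat\lambda'dM\rangle$. We need it only in the deterministic case.

### 1.2 Optimal Measures

For $q\ge1$ put
$$\ell_q(z)=\int_1^z t^{q-2}\,dt,\qquad f_q(z)=z\,\ell_q(z),\qquad f_q(0)=0.$$
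Thus $\ell_1=\log$, and $\ell_q(z)=(z^{q-1}-1)/(q-1)$ for $q>1$. Both $\ell_q$ and $f_q$ increase with $q$, and $\ell_q\to\log$ locally uniformly on $(0,\infty)$ as $q\downarrow1$. The function $f_q$ is strictly convex and bounded below by $-1$. It satisfies
$$f_q'=1+q\ell_q,\qquad f_q(ab)=a^qf_q(b)+bf_q(a). \tag{1.2}$$

Set $H_q(Z)=Ef_q(Z)$ and $h_q=\inf_{\mathcal M}H_q\ge0$. Then $H_1$ is the relative entropy, and $H_q(Z)=(EZ^q-1)/(q-1)$ for $q>1$.

Between $a$ and $b$ we have $f_1''\ge1/(a+b)$, so that $f_1(a)+f_1(b)-2f_1(\frac{a+b}2)\ge\frac{(a-b)^2}{4(a+b)}$. For densities of finite entropy, the Cauchy–Schwarz inequality gives
$$\|Z-Z'\|_1^2\le8\Big(H_1(Z)+H_1(Z')-2H_1\big(\tfrac{Z+Z'}2\big)\Big). \tag{1.3}$$

For $1\le q\le q_0$, the functional $H_q$ has a unique minimizer $Z_q\in\mathcal M$. For $q>1$ it is the element of least norm in a closed convex subset of $L^q$, the *$q$-optimal density*. For $q=1$, minimizing sequences are Cauchy by (1.3), and Fatou's lemma shows that the limit is a minimizer. This is the *minimal entropy density* $Z_1$.

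**Lemma 1.2.** *We have $Z_1>0$. If $1\le q\le q_0$, $Z\in\mathcal M$ and $H_q(Z)<\infty$, then $Z\ell_q(Z_q)$ is integrable and $E(Z\ell_q(Z_q))\ge h_q$.*

*Proof.* The quotients $t^{-1}\big(f_q(Z_q+t(Z-Z_q))-f_q(Z_q)\big)$, $0<t\le1$, are integrable with non-negative mean. As $t\downarrow0$ they decrease to $(Z-Z_q)(1+q\ell_q(Z_q))$. By monotone convergence this limit is also integrable with non-negative mean, which is the second claim. For $q=1$ and $Z$ as in Assumption 1.1, the limit is $-\infty$ on $\{Z_1=0\}$. So this set is null. □

## 2 Solution of the Static Problems

Fix $x\in\mathbb R$. Write $p=2m$ and $q=q_m=\frac{2m}{2m-1}$, with $m$ so large that $p>x$ and $q\le q_0$. The thesis denotes $Z_{q_m}$ by $Z_{2m}$ and $Z_1$ by $Z_{min}$. The primal problems are
$$V_{2m}(x)=\sup\{Eu_{2m}(X):\ X\in L^{p},\ E(ZX)\le x\text{ for all }Z\in\mathcal M^{q}\},$$
$$V_{exp}(x)=\sup\{E(-e^{-X}):\ ZX\in L^1,\ E(ZX)\le x\text{ for all }Z\in\mathcal M\text{ with }H_1(Z)<\infty\}.$$
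In both problems the utility $u$ has the conjugate $\sup_z(u(z)-yz)=f_q(y)-y$ for $y\ge0$, where $q=1$ stands for the exponential problem. By (1.2), the dual functional is
$$\phi_q(y,Z)=E\big(f_q(yZ)-yZ\big)+xy=y^qH_q(Z)+f_q(y)+(x-1)y. \tag{2.1}$$
It is minimized over $y\ge0$ and $Z\in\mathcal M$ with $H_q(Z)<\infty$.

**Proposition 2.1.** *The primal problems have the unique solutions*
$$X^{(2m)}=p-(p-x)\frac{Z_q^{q-1}}{EZ_q^q}=x+\frac{p-x}{p-1+h_q}\big(h_q-\ell_q(Z_q)\big),\qquad X^{exp}=x+h_1-\log Z_1. \tag{2.2}$$
*The dual problems are solved by $(y_{2m},Z_q)$ and $(y_{exp},Z_1)$, where*
$$y_{2m}=\Big(\frac{1-x/p}{1+h_q/(p-1)}\Big)^{p-1},\qquad y_{exp}=e^{-x-h_1}.$$
*The values are*
$$V_{2m}(x)=\phi_q(y_{2m},Z_q)=-(1-\tfrac xp)\,y_{2m},\qquad V_{exp}(x)=\phi_1(y_{exp},Z_1)=-y_{exp}. \tag{2.3}$$

*Proof.* The two expressions for $X^{(2m)}$ agree because $EZ_q^q=1+h_q/(p-1)$. The first shows that $X^{(2m)}\in L^p$. By Lemma 1.2, both candidates satisfy their budget constraints, with equality for $Z=Z_q$.

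By the definition of the conjugate, $Eu(X)\le\phi_q(y,Z)$ for all feasible $X$ and $(y,Z)$. Equality holds if $u'(X)=yZ$ and $E(ZX)=x$, and the candidates satisfy both conditions. Uniqueness follows from strict concavity. Finally, (2.3) follows from $u_{2m}(z)=-(1-z/p)u_{2m}'(z)$ and from $u=-u'$ in the exponential case. □

**Remark 2.2.** The thesis poses the exponential problem over $X\in L^{s/(s-1)}$ with constraints from $\mathcal M^s$, where $Z_1\in\mathcal M^s$. This gives the same value. Indeed, the upper bound uses only the constraint for $Z_1$, and the variables $X^{exp}\wedge k$ are feasible, have all moments, and increase to $X^{exp}$. In cases (II) and (III) of Theorem 4.2, $X^{exp}$ itself has all moments.

## 3 Two Estimates for the Dual Solutions

For $Z\in\mathcal M$, let $\kappa_q(Z)\in[0,\infty]$ be the least constant such that
$$E\big(f_q(Z/Z(\tau))\,\big|\,\mathcal F_\tau\big)\le\kappa_q(Z)\quad\text{for all stopping times }\tau\le T,$$
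where $0/0=1$. It increases with $q$. For $q>1$, its finiteness is the reverse Hölder inequality $R_q(P)$ and implies $Z\in L^q$. For $q=1$, it is the inequality $R_{L\log L}(P)$.

**Lemma 3.1.** *If $1\le q\le q_0$ and $Z'\in\mathcal M$ is strictly positive, then $\kappa_q(Z_q)\le\kappa_q(Z')$.*

*Proof.* Write $Z=Z_q$, $D=Z/Z(\tau)$ and $D'=Z'/Z'(\tau)$. Let
$$A=\{E(f_q(D)|\mathcal F_\tau)>E(f_q(D')|\mathcal F_\tau)\}.$$
The right-hand term is non-negative by Jensen's inequality, so $Z(\tau)>0$ on $A$. By (1.1), the pasted density $\tilde Z=Z(\tau)(D1_{A^c}+D'1_A)$ belongs to $\mathcal M$. By (1.2),
$$E(f_q(Z)|\mathcal F_\tau)=f_q(Z(\tau))+Z(\tau)^qE(f_q(D)|\mathcal F_\tau),$$
and the same formula holds for $\tilde Z$, with $D'$ in place of $D$ on $A$. So $P(A)>0$ would give $H_q(\tilde Z)<h_q$. □

We say that $Z$ has *jump bound* $J\ge1$ if $J^{-1}Z(t-)\le Z(t)\le JZ(t-)$ for all $t>0$. If all martingales are continuous, $J=1$ will do.

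**Lemma 3.2.** *Let $Z\in\mathcal M$ have jump bound $J$, and let $\kappa_1(Z)\le\kappa<\infty$. Put $b=e^{4(\kappa+1)}$. Then:*

*(a) $P\big(Z<(2J)^{-k}\big)\le\big(1-\frac1{4b}\big)^k$ for all $k\in\mathbb N$. In particular, $Z>0$.*

*(b) $\kappa_s(Z)<\infty$, where $s>1$ is defined by $(Jb)^{s-1}=2$.*

*Proof.* For stopping times $\tau\le\sigma\le T$ let $D=Z(\sigma)/Z(\tau)$. Jensen's inequality gives $E(D\log^+D|\mathcal F_\tau)\le\kappa+1$. Hence
$$E(D1_{\{D\ge b\}}|\mathcal F_\tau)\le\tfrac14. \tag{3.1}$$

(a) Let $\tau_0=0$ and $\tau_{k+1}=\inf\{t>\tau_k:Z(t)\le Z(\tau_k)/2\}$, with $\inf\emptyset=\infty$. On $\{\tau_k<\infty\}$ the jump bound gives $Z(\tau_k)\ge(2J)^{-k}$. On this set, $D=Z(\tau_{k+1}\wedge T)/Z(\tau_k)$ is at most $\frac12$ unless $\tau_{k+1}=\infty$. By (3.1),
$$1=E(D|\mathcal F_{\tau_k})\le\tfrac12+b\,P(\tau_{k+1}=\infty|\mathcal F_{\tau_k})+\tfrac14.$$
Induction yields $P(\tau_k<\infty)\le(1-\frac1{4b})^k$. On $\{\tau_k=\infty\}$, let $\tau_j$ be the last finite time. Then $j<k$ and $Z\ge Z(\tau_j)/2\ge(2J)^{-k}$.

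(b) Now start from any stopping time $\tau_0=\tau\le T$, and let $\tau_{k+1}=\inf\{t>\tau_k:Z(t)\ge bZ(\tau_k)\}$. Put $dQ=Z\,dP$. Bayes' rule and (3.1) give $Q(\tau_{k+1}<\infty|\mathcal F_{\tau_k})\le\frac14$ on $\{\tau_k<\infty\}$. Hence $Q(\tau_k<\infty|\mathcal F_\tau)\le4^{-k}$. On $\{\tau_k<\infty=\tau_{k+1}\}$ we have $Z/Z(\tau)\le(Jb)^{k+1}$. Therefore
$$E\big((Z/Z(\tau))^s\big|\mathcal F_\tau\big)=E_Q\big((Z/Z(\tau))^{s-1}\big|\mathcal F_\tau\big)\le\sum_{k\ge0}2^{k+1}4^{-k}=4.\qquad□$$

## 4 Convergence to the Exponential Problem

Let $1\le r<\infty$. We reduce everything to two items.

1. $Z_1\in L^s$ for some $s>1$.
2. For some $m_0$, the variables $(\log^-Z_{q_m})^r$, $m\ge m_0$, are uniformly integrable.

**Proposition 4.1.** *Item 1 implies that $h_q\to h_1$ and $Z_q\to Z_1$ in $L^1$ as $q\downarrow1$, and that the primal and dual values converge. Items 1 and 2 together imply $X^{(2m)}\to X^{exp}$ in $L^r$.*

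*Proof.* Monotonicity in $q$ and the two minimizing properties give
$$h_1\le H_1(Z_q)\le H_q(Z_q)=h_q\le H_q(Z_1)\ \longrightarrow\ H_1(Z_1)=h_1. \tag{4.1}$$
The limit holds by dominated convergence, since $-1\le f_q(Z_1)\le f_s(Z_1)$ for $q\le s$. By (1.3) and (4.1),
$$\|Z_q-Z_1\|_1^2\le8(h_q-h_1)\to0.$$
From $h_q\to h_1$ we get $y_{2m}\to y_{exp}$, so the values converge by (2.3). More generally, (2.1) gives $\phi_{q_m}(c_m,Z_{q_m})\to\phi_1(c,Z_1)$ whenever $c_m\to c>0$.

Since $Z_1>0$, we have $\ell_q(Z_q)\to\log Z_1$ in probability. For $q\le1+\frac1{2r}$,
$$\log z\le\ell_q(z)\le2r\,z^{1/(2r)}. \tag{4.2}$$
As $EZ_q=1$, the positive parts of $\ell_q(Z_q)$ are bounded in $L^{2r}$. Item 2 controls the negative parts. By Vitali's theorem, $\ell_{q_m}(Z_{q_m})\to\log Z_1$ in $L^r$. Now apply (2.2). □

### Deterministic case

Let $\hat K_T=k$ be constant. Put $G=\int\hat\lambda'dS$ and
$$\hat Z=\exp\Big(-\int_0^T\hat\lambda'dM-\frac k2\Big)=\exp\Big(-G_T+\frac k2\Big).$$
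By the theorems of Novikov and Girsanov, $\hat Z\in\mathcal M$.

For any $Z\in\mathcal M$, the process $G$ is a continuous local martingale under $Z\,dP$ with $\langle G\rangle_T=k$. Novikov's criterion gives $E(Ze^{\theta G_T})=e^{\theta^2k/2}$ for all real $\theta$. So $\hat Z$ has the same lognormal law under every martingale measure. By convexity,
$$H_q(Z)\ge H_q(\hat Z)+E\big((Z-\hat Z)f_q'(\hat Z)\big)=H_q(\hat Z).$$
Hence $Z_q=\hat Z$ for all $q\ge1$, a fact which for $q=2$ is due to Schweizer (1995). Formula (2.2) now gives $X^{(2m)}\to X^{exp}$ almost surely. The same argument applied to $\int\hat\lambda'dM$ shows that $\hat Z$ is lognormal under $P$. So items 1 and 2 hold for every $r$.

### Non-deterministic case

Suppose that $\kappa_1(Z')<\infty$ for some strictly positive $Z'\in\mathcal M$. If all martingales are continuous, as the thesis assumes, we apply Lemma 3.2 with $J=1$. In a general filtration we use Lemma A.1, by which $\kappa_q(Z_q)\le\kappa$ implies the jump bound $e^\kappa$ for $Z_q$.

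*Item 1.* Lemma 3.1 gives $\kappa_1(Z_1)<\infty$. By Lemma 3.2(b), $\kappa:=\kappa_s(Z_1)$ is finite for some $s\in(1,q_0]$. In particular, $Z_1\in L^s$.

*Item 2.* For $1<q\le s$, Lemma 3.1 with the competitor $Z_1$ gives
$$\kappa_1(Z_q)\le\kappa_q(Z_q)\le\kappa_q(Z_1)\le\kappa.$$
By Lemma 3.2(a), the variables $\log^-Z_q$ have exponential tails, uniformly in $q\le s$. So item 2 holds for every $r$.

Under hypothesis (I) below, items 1 and 2 with $r=1$ are immediate. We have proved the following.

**Theorem 4.2.** *Let $S$ be a continuous semimartingale satisfying Assumption 1.1, and let $x\in\mathbb R$. Suppose that one of the following holds.*

*(I) For large $m$, the variables $|\log Z_{q_m}|$ are dominated by one integrable random variable, and $Z_1\in L^s$ for some $s>1$.*

*(II) Some equivalent martingale measure satisfies $R_{L\log L}(P)$. This is the case if one satisfies $R_s(P)$ for some $s>1$.*

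*(III) $\hat K_T$ is deterministic.*

*Then $Z_q\to Z_1$ in $L^1$ as $q\downarrow1$, and*
$$X^{(2m)}=2m-(2m-x)\frac{Z_{q_m}^{1/(2m-1)}}{E\big(Z_{q_m}^{2m/(2m-1)}\big)}\ \xrightarrow{\ L^1\ }\ X^{exp}=x+H_1(Z_1)-\log Z_1.$$
*The primal and dual values converge:*
$$V_{2m}(x)=\phi_{q_m}(y_{2m},Z_{q_m})\ \longrightarrow\ \phi_1(y_{exp},Z_1)=V_{exp}(x).$$
*Under (II) or (III), the wealths converge in $L^r$ for every $r<\infty$. Under (III), $Z_q=Z_1$ for all $q>1$, and the wealths also converge almost surely.*

## Summary and Conclusion

The convergence to the exponential problem comes from the chain (4.1), which needs only a moment of $Z_1$ of order greater than one. Convergence of the wealths in norm needs, in addition, control of the densities near zero. Under a reverse Hölder inequality, Lemmas 3.1 and 3.2 supply both. With a deterministic trade-off, all dual solutions equal one lognormal variable.

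## Appendix A. Filtrations with Jumps

Continuity of $S$ forces each optimal density process to stay close to a continuous process. For $q>1$ we use the projection argument of Delbaen and Schachermayer (1996), extended beyond $q=2$ by Grandits and Krawczyk (1998). For $q=1$ we use the separation argument of Csiszár (1975) and Frittelli (2000).

**Lemma A.1.** *Let $1\le q\le q_0$. If $\kappa_q(Z_q)\le\kappa<\infty$, then $Z_q$ has jump bound $e^\kappa$. For $q>1$, and without this condition, $Z_q$ also has least $L^q$-norm among signed martingale densities, and*
$$E(Z'Z_q^{q-1})=EZ_q^q\quad\text{for all }Z'\in\mathcal M^q. \tag{A.1}$$

*Proof.* For the jump bound, it suffices to find a continuous process $W$ with
$$Z_q(t)\le W_t\le e^\kappa Z_q(t)\quad\text{a.s. for each }t. \tag{A.2}$$

*Case $q>1$.* Let $p=q/(q-1)$, and let $Y_T$ be the element of least norm in the $L^p$-closure of $1+\mathcal K$. Every signed martingale density $Z'\in L^q$ satisfies $E(Z'Y_T)=1$. In particular, $Y_T\ne0$.

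Let $Q^0$ be the measure from Assumption 1.1. Choose elementary gain processes with $1+G_T^j\to Y_T$ in $L^p(P)$, hence in $L^1(Q^0)$. By Doob's maximal inequality, a subsequence of $1+G^j$ converges uniformly almost surely to $Y_t=E_{Q^0}(Y_T|\mathcal F_t)$. So $Y$ is continuous, and $Y_0=1$.

Put $Z=c\,\mathrm{sgn}(Y_T)|Y_T|^{p-1}$ with $c=1/E|Y_T|^p$. By minimality of $Y_T$, this variable annihilates the closure of $\mathcal K$, so $EZ=E(ZY_T)=1$. Passing to the limit in (1.1) gives
$$Z(\tau)Y_\tau=E(ZY_T|\mathcal F_\tau)=c\,E(|Y_T|^p|\mathcal F_\tau). \tag{A.3}$$
Applied at the first zero of $Y$, this shows that $Y_T=0$ whenever $Y$ hits zero. Thus $Y_T\ge0$ and $Z\in\mathcal M^q$. Hölder's inequality gives $\|Z'\|_q\ge1/\|Y_T\|_p=\|Z\|_q$ for every $Z'$ as above. Hence $Z=Z_q$, and (A.1) follows from $Z^{q-1}=c^{q-1}Y_T$.

Let $W=cY^{p-1}$. By (A.3), $Z(t)W_t^{q-1}=E(Z^q|\mathcal F_t)$. This lies between $Z(t)^q$ and $(1+(q-1)\kappa)Z(t)^q\le e^{(q-1)\kappa}Z(t)^q$, which proves (A.2) on $\{Z(t)>0\}$. On $\{Z(t)=0\}$ we have $Y_T=0$, hence $Y_t=W_t=0$.

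*Case $q=1$.* Let $dQ=Z_1dP$. Suppose that $|\eta|\le1$ and $E_Q(\eta g)=0$ for all $g\in\mathbb R+\mathcal K$. Then $Z_1(1\pm\eta)$ belong to $\mathcal M$ and have finite entropy, so Lemma 1.2 gives $E_Q(\eta\log Z_1)=0$. By the Hahn–Banach theorem, $\log Z_1$ lies in the $L^1(Q)$-closure of $\mathbb R+\mathcal K$. As before, Doob's inequality shows that $W_t=\exp E_Q(\log Z_1|\mathcal F_t)$ is continuous. Finally,
$$\log W_t-\log Z_1(t)=E\big(f_1(Z_1/Z_1(t))\big|\mathcal F_t\big)\in[0,\kappa].\qquad□$$

**Remark A.2.** If $\mathcal F_0$ is not trivial, replace $S$ by $S-S_0$. Then prefix a time interval $[-1,0)$ on which the price is zero and the filtration is trivial. This leaves $\mathcal M$ unchanged. If $Z'$ satisfied (II) before, then $Z'/Z'(0)$ does so afterwards.

## Appendix B. The Domination Hypothesis

We first determine what domination gives by itself. Put $\mathcal M^+=\bigcup_{q>1}\mathcal M^q$ and $\bar h=\inf_{\mathcal M^+}H_1\ge h_1$.

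**Proposition B.1.** *Suppose that Assumption 1.1 holds and that, for large $m$, the variables $|\log Z_{q_m}|$ are dominated in $L^1$. Then $Z_q$ converges in $L^1$ to a strictly positive $\bar Z\in\mathcal M$, and*
$$X^{(2m)}\xrightarrow{\ L^1\ }\bar X=x+\bar h-\log\bar Z,\qquad V_{2m}(x)\to-e^{-x-\bar h}.$$
*These limits are the solution and the value of the exponential problem with budget constraints from $\mathcal M^+$ only. Each of them equals its counterpart $X^{exp}$, respectively $V_{exp}(x)$, if and only if $\bar h=h_1$.*

*Proof.* For $Z\in\mathcal M^+$ we have $\bar h\le H_1(Z_q)\le h_q\le H_q(Z)\to H_1(Z)$. Hence $h_q\to\bar h$. By (1.3), $\|Z_q-Z_{q'}\|_1^2\le8(h_q+h_{q'}-2\bar h)$, so $Z_q$ has a limit $\bar Z\in\mathcal M$. Domination gives $\bar Z>0$. The convergence of wealths and values follows as in Proposition 4.1.

Let $Z\in\mathcal M^+$. By (4.2) and Hölder's inequality, the variables $Z(X^{(2m)})^-$ are uniformly integrable for large $m$. Fatou's lemma gives $E(Z\bar X)\le x$. Conversely, every $X$ obeying these constraints satisfies
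$$E(-e^{-X})\le\inf_{y>0,\,Z\in\mathcal M^+}\phi_1(y,Z)=-e^{-x-\bar h}=E(-e^{-\bar X}).$$

If $\bar h=h_1$, Fatou's lemma gives $H_1(\bar Z)\le h_1$, so $\bar Z=Z_1$. If $\bar h>h_1$, the two values differ, and hence so do the two solutions. □

Grandits (1999) showed that the $q$-optimal measures can miss the entropy minimizer for an unbounded process in discrete time. The next example shows that this also happens for a bounded continuous process, even under domination.

**Example B.2.** *There is a bounded continuous $S$ in a Brownian filtration, with an equivalent martingale measure of bounded density, such that the families $(Z_q^{5/4})_{q>1}$ and $(|\log Z_q|)_{q>1}$ are dominated in $L^1$ and*
$$h_1\le4\log2<5\log2\le\bar h.$$

*Proof. The market.* Let $B$ be a Brownian motion under a measure $R$, in its augmented filtration. Take $0=t_0<t_1<\dots\uparrow T$, and put
$$\xi_j=\mathrm{sgn}(B_{t_j}-B_{t_{j-1}}),\qquad\nu=\min\{j:\xi_j=1\},\qquad S_t=\sum_{n\ge1}2^{-n}1_{\{\nu\ge2n\}}E_R(\xi_{2n}|\mathcal F_t).$$
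The process $S$ is bounded and continuous. Let $\delta=1/64$. Define $P\sim R$ by requiring that $dP/dR$ be a function of $\nu$ and that
$$P(\nu=2n+1)=b_n=\delta^{4^n}\quad(n\ge0),\qquad P(\nu=2n)=a_n=c\,2^{-n^2}\quad(n\ge1).$$
The normalizing constant satisfies $c\ge1$.

Every martingale measure $Q$ satisfies $E_Q(S_{t_{2n}}-S_{t_{2n-1}})=0$, that is,
$$Q(\nu=2n)=Q(\nu>2n),\qquad n\ge1. \tag{B.1}$$
If the density of $Q$ is a function of $\nu$, then (B.1) is also sufficient. Indeed, it makes $E_R(dQ/dR\,|\mathcal F_{t_{2n}})$ constant on $\{\nu\ge2n\}$, so each summand of $S$ remains a martingale.

Among such measures, let $Q^{[n]}$ give mass $2^{-k}$ to $\{\nu=2k\}$ for $1\le k\le n$ and mass $2^{-n}$ to $\{\nu=2n+1\}$. These measures satisfy (B.1) and have bounded $P$-densities. Their mixture with weights proportional to $2^nb_n$, $n\ge0$, has a strictly positive bounded density. So Assumption 1.1 holds for every $q_0$. The measure with mass $2^{-n}$ on $\{\nu=2n\}$ for all $n\ge1$ also satisfies (B.1). Hence
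$$h_1\le\sum_{n\ge1}2^{-n}\log\frac{2^{-n}}{a_n}\le\log2\sum_{n\ge1}(n^2-n)2^{-n}=4\log2.$$

*The $q$-optimal densities.* Fix $q>1$. By (B.1), $E(Z_q|\nu)\in\mathcal M$, so Jensen's inequality and uniqueness show that $Z_q$ is a function of $\nu$. Call its values $z_n$ on $\{\nu=2n+1\}$ and $w_n$ on $\{\nu=2n\}$. Applying (A.1) to the measures $Q^{[n]}$ gives
$$z_0^{q-1}=EZ_q^q,\qquad w_n^{q-1}+z_n^{q-1}=2z_{n-1}^{q-1}. \tag{B.2}$$
By (B.1), $1=b_0z_0+2a_1w_1$ and $a_nw_n=b_nz_n+2a_{n+1}w_{n+1}$. Hölder's inequality gives $2^na_nw_n\le2^na_n^{1-1/q}\|Z_q\|_q\to0$. Therefore
$$1=\sum_{k\ge0}2^kb_kz_k,\qquad2^na_nw_n=\sum_{k\ge n}2^kb_kz_k\quad(n\ge1). \tag{B.3}$$
In particular, $w_n\ge b_nz_n$. The inequality between arithmetic and geometric means in (B.2) then gives $b_nz_n^2\le w_nz_n\le z_{n-1}^2$. By iteration,
$$b_nz_n\le z_0\,\delta^{e_n},\qquad e_n=(4^n+2)/3\ge n^2. \tag{B.4}$$
Since $e_{k+1}\ge e_k+1$, it follows that
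$$\sum_{k\ge n}2^kb_kz_k\le2^{n+1}z_0\,\delta^{e_n}. \tag{B.5}$$
For $n=0$, (B.3) and (B.5) give $z_0\ge1/(2\delta)=32$. By (B.2), $h_q=\ell_q(z_0)\ge\log32$. Thus $\bar h\ge5\log2$.

*Domination.* For $n\ge1$, (B.3) and (B.5) give $w_n\le2z_0\delta^{n^2}/a_n\le z_0$. Induction in (B.2) then gives $z_n\ge z_0$. Also $z_0\le1/b_0=64$. Together with (B.4) we obtain, for all $q>1$,
$$1\le z_n\le64\,b_n^{-2/3},\qquad b_n\le w_n\le64.$$
These bounds give the required domination, because $\sum b_n^{1/6}$ and $\sum4^n(a_n+b_n)$ are finite. □
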